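# Causal Effect Identification with Approximate Context-specific Independence: The Error Exponent Is a Nullstellensatz Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the observational distribution determines a causal effect when context-specific independence (CSI) relations of control variables switch confounding off only up to a factor $e^\varepsilon$. Identifying the effect separately in each context can leave an error of order $\varepsilon$. We show that the biases of different contexts can cancel to arbitrarily high order, even when every context is confounded. From the graph and its labels we define an exponent $\kappa$, and prove that the set of effects consistent with the data generically has width $\Theta(\varepsilon^\kappa)$. The lower bound holds for all graphs whose hidden variables are roots. The upper bound comes from an explicit formula. It holds for a class that contains the front-door graph, the napkin graph and all graphs with a complete observed part, and it can fail outside this class. The Nullstellensatz degree of a CNF formula is a special case of $\kappa$, and computing $\kappa$ is PSPACE-complete.

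## 1 INTRODUCTION

A causal effect that is not identifiable from a causal graph may become identifiable if some edges are known to be inactive in certain contexts (Boutilier et al., 1996; Tikka et al., 2019). Mokhtarian et al. (2022) considered contexts defined by *control variables*, which are observed roots of the graph. Their algorithm deletes the inactive, or *labeled*, edges of each context, identifies the effect in what remains, and averages over the contexts.

A label on an edge leaving a hidden variable says that a source of confounding is absent. For example, a protocol may take a treatment decision out of the patient's hands. Such a claim is hard to test and seldom exactly true. We therefore ask: **if these labels hold only up to $\varepsilon$, how well is the causal effect determined?**

One might expect the answer to be set by the least confounded context. It is not. A mechanism responds only to its own control parents, so the same bias recurs in several contexts and can be subtracted. In Example 1, every context has a bias of order $\varepsilon$, yet the effect is determined to order $\varepsilon^m$, where $m$ is the number of controls. We make two contributions.

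- We define an exponent $\kappa$ and prove that the best possible error has order $\varepsilon^\kappa$ (Theorem 1). Algorithm 1 attains it on *orderly* graphs, with a constant that depends neither on the domains of the non-control variables nor on an overlap bound. The lower bound does not need orderliness, while the upper bound can fail without it (Example 4).
- We show that the Nullstellensatz degree of every CNF formula is the exponent of an explicit causal query (Theorem 2). Deciding whether $\kappa\le k$ is PSPACE-complete (Theorem 3).

The proof writes the logarithm of each distribution as a sum of interactions, one for each confounded set of variables. An interaction is small if many weak mechanisms are needed to hold its set together. Linear duality then gives either weights on the contexts that cancel all the large biases, or a linear relation from which we build two indistinguishable models.

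### 1.1 Related Work

Tikka et al. (2019) gave a sound calculus for identification with CSI relations and proved that deciding non-identifiability is NP-hard. Chen and Darwiche (2025) gave a sound algorithm that can take different factors from different contexts, as is done across domains in transportability (Lee et al., 2020). These works and Mokhtarian et al. (2022) treat their assumptions as exact.

Theorem 1 of Mokhtarian et al. also states that identifiability in every context graph is necessary. We do not use this direction, which fails under the usual definition of identifiability. In the graph $C\to X\to Y$, $X\leftarrow U\to Y$, with $(U,X)$ labeled at $C=0$, we have $P_x(y)=P(y\mid x,C=0)$ although the context $C=1$ is confounded. An example of this kind appears in Tikka et al. (2019, Figure 6(a)).

Our relaxation of a label is modeled on the sensitivity analysis of Rosenbaum (1987). For one treatment and one outcome, the bound of Ding and VanderWeele (2016) is of second order when a confounder acts weakly on both. Schulman and Srivastava (2016) and Gordon et al. (2021) studied the numerical stability of identification and the cost of ignoring weak edges. Jiang et al. (2023) bounded effects under confounders of small entropy. Polynomial programming gives numerical bounds for a given distribution (Duarte et al., 2024). To our knowledge, the optimal order of accuracy under approximate labels has not been studied.

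We borrow three techniques. Möbius inversion of a logarithm is standard in cluster expansions (Kotecký and Preiss, 1986). Our lower bound builds on the parity models of Shpitser and Pearl (2006) and the perturbations of Evans (2018). Our weights extend the *designs* used for Nullstellensatz lower bounds (Buss, 1998).

## 2 PRELIMINARIES

Let $\mathcal G$ be a directed acyclic graph (DAG) with three kinds of vertices: control variables $\mathcal C$, which are observed roots; $n$ other observed variables $\mathbf O$; and hidden variables $\mathbf U$, which we assume to be roots. Domains are finite and are denoted by $D$. Each variable in $\mathbf O$ has at least two values, and the sizes of the hidden domains are unrestricted. A *context* is a value $c\in D_{\mathcal C}$.

A *model* consists of independent distributions for the roots and a kernel $p_V(v_V\mid pa_V)$ for each $V\in\mathbf O$. We consider only models whose observational distribution $P$ on $\mathcal C\cup\mathbf O$ is strictly positive. The query is $P_t(s)=P(\mathbf S=s\mid do(\mathbf T=t))$ for disjoint $\mathbf T,\mathbf S\subseteq\mathbf O$.

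**Table 1: Notation**

| Notation | Description |
|---|---|
| $\mathcal C^F$, $c^F$ | Control parents of the vertices in $F$, and their values in $c$ |
| $\mathcal L(c)$, $\mathcal W(c)$ | Absent edges and soft edges in context $c$ |
| $\mathcal G_c$ | $\mathcal G$ without $\mathcal C$ and without the edges in $\mathcal L(c)$ |
| $\mathcal G_c[F]$ | Subgraph of $\mathcal G_c$ induced by $F$ |
| $A_c$ | Ancestors of $\mathbf S$ in $\mathcal G_c[\mathbf O\setminus\mathbf T]$, including $\mathbf S$ |

A *label set* $\mathcal L$ assigns to each context $c$ a set $\mathcal L(c)$ of edges that do not start in $\mathcal C$. Whether an edge into $V$ belongs to $\mathcal L(c)$ depends only on $c^V$. This is the maximality condition of Mokhtarian et al. (2022). A model is *compatible* with $\mathcal L$ if, in every context $c$, the kernel $p_V$ ignores each $X$ with $(X,V)\in\mathcal L(c)$.

For $F\subseteq\mathbf O$ and $v\in D_{\mathbf O}$, let
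$$Q_c[F](v)=\mathbb E_{\mathbf U}\prod_{V\in F}p_V(v_V\mid pa_V),$$
where the observed parents take their values from $c$ and $v$. This quantity depends on $c$ only through $c^F$, and $Q_c[F](v)\ge Q_c[\mathbf O](v)=P(v\mid c)>0$. Summing out the non-ancestors of $\mathbf S$ gives
$$P_t(s)=\sum_cP(c)\sum_{v_{A_c\setminus\mathbf S}}Q_c[A_c](v),\tag{1}$$
where $v_{\mathbf T}=t$, $v_{\mathbf S}=s$, and the coordinates outside $A_c\cup\mathbf T$ are fixed arbitrarily.

Two vertices are *linked* in context $c$ if they have a common hidden parent in $\mathcal G_c$. A nonempty set $F\subseteq\mathbf O$ is *connected* if the links between its members form a connected graph on $F$. A *district* is a maximal connected set. The *head* of $F$ is the set of its members that have no child in $\mathcal G_c[F]$.

**Lemma 1** (Tian and Pearl, 2003). *Let $\Delta$ be a district of $\mathcal G_c$, and fix a topological order of $\mathbf O$. Then $Q_c[\Delta](v)=\prod_{V\in\Delta}P(v_V\mid v_{<V},c)$. If $I\subseteq\Delta$ is closed under taking ancestors in $\mathcal G_c[\Delta]$, then $Q_c[I]=\sum_{v_{\Delta\setminus I}}Q_c[\Delta]$.*

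## 3 SOFT LABELS AND APPROXIMATE IDENTIFIABILITY

**Definition 1** (Soft labels). A *soft label set* $\mathcal W$ assigns to each context $c$ a set $\mathcal W(c)$ of edges $(U,V)$ of $\mathcal G_c$ with $U$ hidden. Membership of $(U,V)$ depends only on $c^V$, and we call $U$ a *soft parent* of $V$. A model is *$\varepsilon$-compatible* if it is compatible with $\mathcal L$ and, in every context, jointly changing the soft parents of a variable $V$ multiplies $p_V(v_V\mid pa_V)$ by at most $e^\varepsilon$.

A model is thus $0$-compatible when the soft labels hold exactly. Edges that are neither absent nor soft may be arbitrarily strong.

**Definition 2** (Width). $\operatorname{wid}_\varepsilon(P)$ is the supremum of $|P^{\mathcal M}_t(s)-P^{\mathcal M'}_t(s)|$ over all $t,s$ and all $\varepsilon$-compatible models $\mathcal M,\mathcal M'$ with observational distribution $P$.

**Example 1.** Let $m\ge2$. Treatments $X_0,\dots,X_m$ are parents of an outcome $Y$, and each has its own confounder $X_i\leftarrow U_i\to Y$. There are binary controls $C_1,\dots,C_m$.

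- For $i\ge1$, the only control parent of $X_i$ is $C_i$. The edge $(U_i,X_i)$ is soft if $c_i=1$ and absent otherwise.
- All controls are parents of $X_0$. The edge $(U_0,X_0)$ is soft if $c=0$ and absent otherwise.

So in every context some treatment is weakly confounded. If the soft labels were exact, each $P(y\mid x,c)$ would equal $P_x(y)$, and the algorithm of Mokhtarian et al. would return their average. These quantities can be biased to first order. For instance, take $\pm1$-valued variables with $U_1$ uniform, and let $p(y\mid x,u)=\frac12(1+yu_1/2)$ and $p(x_1\mid u_1,C_1=1)=\frac12(1+\varepsilon x_1u_1/3)$, where $\varepsilon\le1$. The bias is then $\varepsilon x_1y/12$ whenever $c_1=1$.

Now consider any $\varepsilon$-compatible model, and put $\ell_i=p(x_i\mid U_i,C_i=1)/P(x_i\mid C_i=1)\in[e^{-\varepsilon},e^\varepsilon]$. For $c\ne0$, Bayes' rule gives $P(y\mid x,c)=\mathbb E[p(y\mid x,\mathbf U)\prod_{i:c_i=1}\ell_i]$. Writing $|c|=\sum_ic_i$, we obtain
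$$\Big|P_x(y)-\sum_{c\ne0}(-1)^{|c|+1}P(y\mid x,c)\Big|=\Big|\mathbb E\Big[p(y\mid x,\mathbf U)\prod_{i=1}^m(1-\ell_i)\Big]\Big|\le(e^\varepsilon-1)^m .$$
For any fixed $\varepsilon<\log2$, this error is exponentially small in $m$.

**Problem description:** Given $(\mathcal G,\mathcal L,\mathcal W)$ and $\mathbf T,\mathbf S$, determine the order of $\operatorname{wid}_\varepsilon(P)$ as $\varepsilon\to0$, and find a functional of $P$ whose error has that order.

## 4 CELLS AND THEIR COSTS

Whether $F$ is connected in context $c$, and what its head is, depend only on $c^F$. The following objects are therefore shared between contexts.

**Definition 3** (Cell). A *cell* is a pair $e=(F,a)$, with $F\subseteq\mathbf O$ and $a\in D_{\mathcal C^F}$, such that $F$ is connected when $c^F=a$.

- Its *indicator* is the function $1_e(c)=1[c^F=a]$, and its *head* is the head of $F$ in these contexts.
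- Its *cost* is the least size of a set $W\subseteq F$ such that $F$ remains connected after the soft edges into $F\setminus W$ are deleted.
- It is *clean* if $F\cap\mathbf T=\varnothing$, and *biasing* otherwise.

Define the *interaction* of $F$ in context $c$ by
$$\phi_{F,c}=\sum_{E\subseteq F}(-1)^{|F\setminus E|}\log Q_c[E],\qquad\text{so that}\qquad\log Q_c[E]=\sum_{\varnothing\ne F\subseteq E}\phi_{F,c}.\tag{2}$$
It is a function of $v$, and it depends on $c$ only through $c^F$. When $e=(F,c^F)$ is a cell, we write $\phi_e$ for it.

**Lemma 2.** *Consider an $\varepsilon$-compatible model. If $F$ is not connected in context $c$, then $\phi_{F,c}=0$. If $e=(F,a)$ is a cell of cost $k\ge1$ and $0<\varepsilon\le1/(6n)$, then $|\phi_e|\le2^{|F|}(6n\varepsilon)^k$.*

*Proof.* Suppose $F$ splits into nonempty parts $F_1,F_2$ whose kernels have no hidden argument in common. Then $\log Q_c[E]=\log Q_c[E\cap F_1]+\log Q_c[E\cap F_2]$ for all $E\subseteq F$, so the alternating sum in (2) vanishes. This proves the first claim.

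For the second, fix $v$ and a context with $c^F=a$. Let $p_V^0$ be $p_V$ with its soft parents frozen at arbitrary values. Then $p_V=p_V^0(1+h_V)$ with $|h_V|\le e^\varepsilon-1\le2\varepsilon$. For $z\in\mathbb C^F$ and $E\subseteq F$, put
$$Q^z[E]=\mathbb E_{\mathbf U}\prod_{V\in E}p^0_V(1+z_Vh_V).$$
At $z=(1,\dots,1)$ this is $Q_c[E]>0$, and hence $Q^0[E]>0$.

The ratio $Q^z[E]/Q^0[E]$ is a weighted average of products $\prod_{V\in E}(1+z_Vh_V)$. On the polydisc $|z_V|\le R:=1/(6n\varepsilon)$, it therefore lies within $(1+\frac1{3n})^n-1<0.4$ of $1$. Its principal logarithm is analytic there and has modulus less than $1$. Define
$$\phi(z)=\sum_{E\subseteq F}(-1)^{|F\setminus E|}\Big(\log Q^0[E]+\log\frac{Q^z[E]}{Q^0[E]}\Big).$$

Suppose $z$ is supported on a set $W$ with $|W|<k$. The factors of $F\setminus W$ then ignore their soft parents. By the definition of cost, $F$ splits as in the first paragraph, and $\phi(z)=0$. Consequently, every monomial in the Taylor series of $\phi$ involves at least $k$ variables. In particular $\phi(0)=0$, which gives $|\phi|\le2^{|F|}$ on the polydisc.

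The function $\zeta\mapsto\phi(\zeta,\dots,\zeta)$ vanishes to order at least $k$ at $0$. Since $R\ge1$, the Schwarz lemma yields $|\phi_e|=|\phi(1,\dots,1)|\le2^{|F|}R^{-k}$. ∎

An individual interaction need not be identifiable. Under the next condition, the sum of the interactions with a given head is.

**Definition 4** (Orderly). $(\mathcal G,\mathcal L)$ is *orderly* if, in every context, no two members of the head of a connected set are joined by a directed path that stays inside their district.

Two members of a head are never adjacent. Hence orderliness holds whenever each path $X\to Y\to Z$ inside a district of $\mathcal G_c$ is accompanied by the edge $X\to Z$. This covers graphs whose restriction to $\mathbf O$ is a complete DAG in every context, as in longitudinal studies without exclusion restrictions. It also covers the front-door and napkin graphs and every example of Mokhtarian et al. (2022), since their districts contain no directed path of length two.

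For nonempty $H\subseteq\mathbf O$, let
$$\Psi_H(c)=\sum_{e\text{ with head }H}1_e(c)\,\phi_e .$$

**Lemma 3.** *If $(\mathcal G,\mathcal L)$ is orderly, then $\Psi_H(c)$ is computable from $P$.*

*Proof.* If no connected set has head $H$ in context $c$, then $\Psi_H(c)=0$. Otherwise $H$ lies in a district $\Delta$. Let $I$ be the set of ancestors of $H$ in $\mathcal G_c[\Delta]$, including $H$. By orderliness, no member of $H$ has a child in $I$.

A connected set $F$ with head $H$ satisfies $H\subseteq F\subseteq I$. Conversely, let $F$ be connected with $H\subseteq F\subseteq I$. Its head contains $H$. Any further member of its head would have a directed path to $H$ inside $\Delta$, which orderliness forbids. By (2) and the first claim of Lemma 2,
$$\Psi_H(c)=\sum_{H\subseteq F\subseteq I}\phi_{F,c}=\sum_{J\subseteq H}(-1)^{|J|}\log Q_c[I\setminus J].\tag{3}$$
Each $I\setminus J$ is closed under ancestors in $\mathcal G_c[\Delta]$, so Lemma 1 applies. ∎

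We can now define the exponent. Let $\mathcal A_k(H)$ be the real span of the indicators of the clean cells with head $H$ and cost at most $k$. Define $\mathcal B_k(H)$ in the same way from the biasing cells. Both are spaces of functions on $D_{\mathcal C}$.

**Definition 5** (Exponent). The *exponent* $\kappa$ is the least integer $k\ge0$ for which there are a context $c$, a nonempty set $H\subseteq A_c$ and a function
$$f\in\mathcal A_k(H)\cap\mathcal B_k(H)\quad\text{with}\quad f(c)\ne0 .$$
If there is no such $k$, then $\kappa=\infty$.

In words, $\kappa$ is the least cost at which bias can imitate, across all contexts at once, a change that matters for the effect.

**Lemma 4.** *We have $\kappa>k$ if and only if, for every $c$ and every nonempty $H\subseteq A_c$, there are weights $\mu_{c,H}:D_{\mathcal C}\to\mathbb R$ such that each cell $e$ with head $H$ and cost at most $k$ satisfies*
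$$\sum_{c'}\mu_{c,H}(c')\,1_e(c')=\begin{cases}1_e(c)&\text{if $e$ is clean,}\\0&\text{if $e$ is biasing.}\end{cases}\tag{4}$$

*Proof.* System (4) asks for a linear functional that equals evaluation at $c$ on $\mathcal A_k(H)$ and vanishes on $\mathcal B_k(H)$. One exists exactly when evaluation at $c$ vanishes on the intersection of these spaces. The spaces grow with $k$, so this holds for all $c$ and $H$ exactly when $\kappa>k$. ∎

**Example 2.** Consider $X\to Y$ with a confounder $U$ and no controls. The cells with head $\{Y\}$ are the clean cell $\{Y\}$, of cost $0$, and the biasing cell $\{X,Y\}$. Thus $\kappa$ is the number of soft edges leaving $U$. The value $\kappa=2$ corresponds to the second-order bound of Ding and VanderWeele (2016).

## 5 MAIN RESULT

For fixed domains, the $0$-compatible models are parameterized by a product of probability simplices. "Almost every" refers to Lebesgue measure on this product.

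**Theorem 1.** *Let $\kappa$ be the exponent of $(\mathcal G,\mathcal L,\mathcal W,\mathbf T,\mathbf S)$.*

*(i) Suppose $(\mathcal G,\mathcal L)$ is orderly and $1\le\kappa<\infty$. There are functionals $\mathcal F_{t,s}$ and a constant $K$ such that every $\varepsilon$-compatible model with $0<\varepsilon\le1/(6n)$ satisfies*
$$\big|\log\mathcal F_{t,s}(P)-\log P_t(s)\big|\le K\varepsilon^\kappa\qquad\text{for all }t,s.$$
*The constant $K$ does not depend on the model or on the domains of $\mathbf O$ and $\mathbf U$. If instead $\kappa=\infty$, there are functionals with $\mathcal F_{t,s}(P)=P_t(s)$ for every $\varepsilon$.*

*(ii) Suppose $\kappa<\infty$, with $(\mathcal G,\mathcal L)$ not necessarily orderly. For any domains and almost every $0$-compatible model $\mathcal M$ on them, there is $b>0$ such that*
$$\operatorname{wid}_\varepsilon(P^{\mathcal M})\ge b\,\varepsilon^\kappa\qquad\text{for all }0<\varepsilon\le1 .$$

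*Proof. Upper bound:* Take the weights of Lemma 4 for $k=\kappa-1$, or for $k=n$ if $\kappa=\infty$. Define
$$\log\widehat Q_c=\sum_{\varnothing\ne H\subseteq A_c}\ \sum_{c'}\mu_{c,H}(c')\,\Psi_H(c').\tag{5}$$
By Lemma 3, $\widehat Q_c$ is computable from $P$. Let $\mathcal F_{t,s}$ be the right-hand side of (1) with $\widehat Q_c$ in place of $Q_c[A_c]$.

Every member of a set $F$ has a directed path inside $F$ to the head of $F$. Hence $F\subseteq A_c$ if and only if $F\cap\mathbf T=\varnothing$ and the head of $F$ in context $c$ lies in $A_c$. Equation (2) and the first claim of Lemma 2 now give
$$\log\widehat Q_c-\log Q_c[A_c]=\sum_{\varnothing\ne H\subseteq A_c}\ \sum_{e\text{ with head }H}\phi_e\Big(\sum_{c'}\mu_{c,H}(c')1_e(c')-1[e\text{ is clean}]\,1_e(c)\Big).$$
By (4), the bracket vanishes for all cells of cost at most $k$. No cell costs more than $n$, so this settles the case $\kappa=\infty$.

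Otherwise, each remaining cell $(F,a)$ has $|\phi_e|\le2^{|F|}(6n\varepsilon)^\kappa$ by Lemma 2. For fixed $H$ and $F$, the absolute values of the brackets sum over $a$ to at most $\|\mu_{c,H}\|_1+1$. Since $\sum_F2^{|F|}\le3^n$, we get $|\log\widehat Q_c-\log Q_c[A_c]|\le K\varepsilon^\kappa$ with
$$K=3^n(6n)^\kappa\max_c\sum_{\varnothing\ne H\subseteq A_c}\big(\|\mu_{c,H}\|_1+1\big).$$
All terms of (1) are positive, so this multiplicative bound carries over to $\mathcal F_{t,s}$.

*Lower bound:* Let $c_0$, $H$ and $f$ attain the minimum in Definition 5. Subtracting the two representations of $f$ gives coefficients $\lambda_e$, indexed by the cells with head $H$ and cost at most $\kappa$, such that
$$\sum_e\lambda_e1_e=0,\qquad\sum_{e\text{ clean}}\lambda_e1_e=f,\qquad f(c_0)\ne0.\tag{6}$$
After rescaling, $|\lambda_e|\le1$. Let $\mathcal M$ be a $0$-compatible model whose kernel entries are all at least $\rho>0$. We perturb it in four steps.

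*Step 1: a route from $H$ to $\mathbf S$.* Let each vertex of $A_{c_0}\setminus\mathbf S$ choose one child in $\mathcal G_{c_0}[A_{c_0}]$. Following these choices always ends in $\mathbf S$. Let $A'$ be the set of vertices visited when starting from $H$, including $H$.

Name two values of each variable in $\mathbf O$ as $+1$ and $-1$. Let $\xi$ be the identity on these two values and $0$ on all others. For $V\in A'$, define
$$\pi_V=\xi(v_V)\prod_{X\in A':\ X\text{ chose }V}\xi(v_X).$$
For $V\in H$, put $g_V=\frac12\pi_V\,1[c^V=c_0^V]$. The function $g_V$ sums to zero over $v_V$, and in each context it uses only parents of $V$ that are present.

*Step 2: the perturbed model.* A *gadget* is a pair $\gamma=(e,x)$, where $e=(F,a)$ is a cell in (6) and $x\in D_{F\setminus H}$. Let $N$ be the number of gadgets.

For each cell, fix a set $W_e$ attaining its cost. Also fix a spanning tree of $F$ made of links that survive the deletion of the soft edges into $F\setminus W_e$. For each gadget and each edge of its tree, append a new independent uniform sign to a hidden variable that provides this surviving link. For $V\in F$, let $\omega_{\gamma,V}$ be the product of the signs of $\gamma$ on the tree edges at $V$.

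Let $d_{x_V}(v_V)$ equal $1$ if $v_V=x_V$ and $-1/(|D_V|-1)$ otherwise. For $V\in F$, set
$$q_{\gamma,V}=1[c^V=a^V]\prod_{X}1[v_X=x_X]\times\begin{cases}g_V&\text{if }V\in H,\\ p_V(x_V\mid pa_V)\,d_{x_V}(v_V)&\text{if }V\in F\setminus H,\end{cases}$$
where $X$ ranges over the parents of $V$ in $F$ when $c^F=a$. These parents lie outside $H$. Each $q_{\gamma,V}$ sums to zero over $v_V$ and has absolute value at most $1$. Every member of $F\setminus H$ has a child in $F$, so only $x=v_{F\setminus H}$ contributes to the following sum:
$$\sum_x\prod_{V\in F}q_{(e,x),V}=1_e(c)\prod_{V\in H}g_V\prod_{V\in F\setminus H}p_V.\tag{7}$$

Put $\eta=\rho/(4N)$ and $\delta=\eta^n\varepsilon^\kappa$. Since $|F|\le n$ and $|W_e|\le\kappa$, there are real numbers $\theta_{\gamma,V}$ with
$$\prod_{V\in F}\theta_{\gamma,V}=\delta\lambda_e,\qquad|\theta_{\gamma,V}|\le\eta,\qquad|\theta_{\gamma,V}|\le\eta\varepsilon\ \text{ for }V\in W_e .$$
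Let $\mathcal M'$ have the same distribution of the controls as $\mathcal M$, the enlarged hidden variables, and the kernels
$$p'_V=p_V+\sum_{\gamma\text{ containing }V}\theta_{\gamma,V}\,q_{\gamma,V}\,\omega_{\gamma,V}.$$
These kernels sum to one, are at least $\rho/2$, and respect $\mathcal L$. Only terms with $V\in W_e$ depend on the soft parents of $V$. Changing those parents therefore changes $p'_V$ by at most $2N\eta\varepsilon=\rho\varepsilon/2$, and hence by a factor of at most $1+\varepsilon$. So $\mathcal M'$ is $\varepsilon$-compatible.

*Step 3: its distributions.* For $E\supseteq H$, expand $\prod_{V\in E}p'_V$ and average over the new signs. The sign on a tree edge of $\gamma$ makes a term vanish unless both endpoints, or neither, contribute their $\gamma$-summand. In a surviving term, each gadget is thus used by all of its vertices or by none. All gadgets contain the nonempty set $H$, so at most one gadget is used. By (7),
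$$Q'_c[E]=Q_c[E]+\delta\Big(\sum_{e=(F,a):\,F\subseteq E}\lambda_e1_e(c)\Big)\,\mathbb E_{\mathbf U}\Big[\prod_{V\in H}g_V\prod_{V\in E\setminus H}p_V\Big].$$
For $E=\mathbf O$, the sum in parentheses is $0$ by (6). Hence $P^{\mathcal M'}=P^{\mathcal M}$. For $E=\mathbf O\setminus\mathbf T$, it is $f(c)$. Hence $P^{\mathcal M'}_t(s)-P^{\mathcal M}_t(s)=\eta^n\varepsilon^\kappa\,\Gamma_{t,s}(\mathcal M)$, where
$$\Gamma_{t,s}(\mathcal M)=\sum_cP(c)f(c)\sum_{v:\,v_{\mathbf T}=t,\ v_{\mathbf S}=s}\mathbb E_{\mathbf U}\Big[\prod_{V\in H}g_V\prod_{V\in\mathbf O\setminus(\mathbf T\cup H)}p_V\Big].$$

*Step 4: the effect changes.* Each $\Gamma_{t,s}$ is a polynomial in the parameters of $\mathcal M$. It suffices to find one point of the closed parameter space at which some $\Gamma_{t,s}$ is nonzero. That polynomial is then nonzero almost everywhere, and we can take $b=\eta^n|\Gamma_{t,s}(\mathcal M)|$.

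Take $P(c_0)=1$. In context $c_0$, let all kernels be supported on $\{\pm1\}$, with $p_V=\frac12(1+\pi_V)$ for $V\in A'\setminus H$ and $p_V=\frac12$ otherwise. If $v$ is uniform on $\{\pm1\}^{\mathbf O\setminus\mathbf T}$, the $\pi_V$ are independent uniform signs, as one sees by revealing $v$ in topological order. Moreover, $\prod_{V\in A'}\pi_V=\prod_{V\in A'\cap\mathbf S}v_V$, because every other coordinate in $A'$ occurs twice. For any $t$, it follows that
$$\sum_s\Gamma_{t,s}\prod_{V\in A'\cap\mathbf S}\xi(s_V)=f(c_0)\,\mathbb E_v\Big[\prod_{V\in H}\pi_V^2\prod_{V\in A'\setminus H}\pi_V(1+\pi_V)\Big]=f(c_0)\ne0 .\qquad∎$$

If $\kappa=0$, every $W_e$ is empty and $\mathcal M'$ is $0$-compatible. The effect is then non-identifiable even when the soft labels hold exactly. Algorithm 1 collects the constructive part of the proof.

> **Algorithm 1: Approximate identification from an orderly $(\mathcal G,\mathcal L)$ and $\mathcal W$**
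>
> 1. List the cells, and compute $\kappa$ by testing the systems (4) for $k=0,\dots,n$.
> 2. If $\kappa=0$, return "non-identifiable".
> 3. Set $k\leftarrow\min(\kappa-1,n)$.
> 4. Express each $\Psi_H(c')$ in terms of $P$, using (3) and Lemma 1.
> 5. For each context $c$, solve (4) for every nonempty $H\subseteq A_c$, and form $\widehat Q_c$ by (5).
> 6. Return $\kappa$ and $\sum_cP(c)\sum_{v_{A_c\setminus\mathbf S}}\widehat Q_c(v)$.

**Corollary 1.** *Let $(\mathcal G,\mathcal L)$ be orderly and $1\le\kappa<\infty$. Then $\operatorname{wid}_\varepsilon(P^{\mathcal M})=\Theta(\varepsilon^\kappa)$ as $\varepsilon\to0$, for almost every $0$-compatible $\mathcal M$. No functional of $P$ has a worst-case error of smaller order than the output of Algorithm 1.*

*Proof.* Two probabilities whose logarithms differ by at most $2K\varepsilon^\kappa$ themselves differ by at most $2K\varepsilon^\kappa$. Together with Theorem 1(ii), this gives the width. Any functional has worst-case error at least half the width. ∎

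**Example 3.** In Example 1, $A_c=\{Y\}$ and $\mathcal A_k(\{Y\})$ consists of the constants. The biasing cells have indicators $\prod_{i\in J}c_i$, of cost $|J|$ for nonempty $J$, and $\prod_i(1-c_i)$, of cost $1$. A representation of $1$ must give this last indicator the coefficient $1$, as one sees at $c=0$. Its top monomial can then be canceled only by the cell of cost $m$, and expanding the product gives such a representation. Thus $\kappa=m$, and the order found in Example 1 is optimal. For $m=2$, Algorithm 1 returns
$$\frac{P(y\mid x,c=10)\;P(y\mid x,c=01)}{P(y\mid x,c=11)} .$$

## 6 GRAPHS THAT ARE NOT ORDERLY

Any instance can be made orderly. Inside each district of the unlabeled graph $\mathcal G$, drop the labels on edges between observed variables and take the transitive closure of the directed edges. This only enlarges the class of models. If $\kappa'$ is the new exponent and both exponents are finite, Theorem 1 places the generic width of the original instance between constant multiples of $\varepsilon^\kappa$ and $\varepsilon^{\kappa'}$. The first of these bounds need not be tight.

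**Example 4.** Take $Z\to W\to X\to Y$ without controls, and the query $P_x(y)$. Hidden variables $U_1,U_2,U_3$ link the pairs $\{Z,Y\}$, $\{Z,X\}$ and $\{W,Y\}$, respectively. The soft edges are $(U_2,X)$ and $(U_3,W)$. The connected set $\{Z,Y\}$ violates orderliness.

A biasing cell with head $\{Y\}$ contains $X$. It contains $Z$ in order to be connected, and $W$ so that $Z$ has a child. Its cost is $2$, so $\kappa=2$.

Let all observed variables be $\pm1$-valued. Let $U_1=(\alpha_1,\alpha_2)$, $U_2=\beta_1$ and $U_3=\beta_2$ consist of independent uniform signs, and set
$$\begin{aligned}2p_Z&=1+\tfrac14z(\alpha_1\beta_1+\alpha_2),&2p_W&=1+\tfrac12zw+3\theta w\beta_2,\\2p_X&=1-4\theta xw\beta_1,&2p_Y&=1+\tfrac18\theta y+\tfrac14y(x\alpha_1+\alpha_2\beta_2).\end{aligned}$$
For $0\le\theta\le\varepsilon/100$ and $\varepsilon\le1$, this model is $\varepsilon$-compatible. Averaging over the signs gives
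$$16P(z,w,x,y)=\Big(1+\frac{zw}2\Big)\Big(1+\frac{\theta y}8-\frac{\theta zwy}4\Big)+\frac{3\theta zwy}{16}=1+\frac{zw}2,$$
which does not depend on $\theta$. However, $P_x(y)=\frac12(1+\theta y/8)$. The width at this distribution is therefore at least $\varepsilon/1600$, and Theorem 1(i) fails without orderliness.

## 7 COMPLEXITY

Let $\Phi$ be a CNF formula in the Boolean variables $c_1,\dots,c_m$, whose clauses are nonempty and repeat no variable. Let $r_j$ be the product of factors $c_i$ and $1-c_i$ that indicates the violation of clause $j$. A *Nullstellensatz refutation* over $\mathbb R$ is an identity $\sum_jq_jr_j=1$ on $\{0,1\}^m$, where the $q_j$ are real polynomials (Beame et al., 1996). The *Nullstellensatz degree* $\operatorname{NS}(\Phi)$ is the least possible value of $\max_j\deg(q_jr_j)$. It is infinite when $\Phi$ is satisfiable.

On $\{0,1\}^m$, a monomial times $r_j$ is either zero or the indicator of a partial assignment that violates clause $j$. Conversely, each such indicator on $k$ variables is a multiple of $r_j$ of degree $k$. Hence $\operatorname{NS}(\Phi)\le k$ if and only if $1$ lies in the span of the indicators of partial assignments that fix at most $k$ variables and violate a clause.

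**Theorem 2.** *For every CNF formula $\Phi$ there is an orderly instance, with binary controls and a single outcome, whose exponent is $\operatorname{NS}(\Phi)$. For 3-CNF formulas it can be constructed in polynomial time.*

*Proof.* The controls $C_1,\dots,C_m$ are the variables of $\Phi$, and $\mathbf S=\{Y\}$. For a clause $j$ with $l_j$ literals, introduce observed variables
$$B_{j,1},\dots,B_{j,l_j-1},\qquad X_j,\qquad Z_{j,1},\dots,Z_{j,m}.$$
All of them are parents of $Y$, and there are no other edges within $\mathbf O$. The instance is therefore orderly. The treatments are the variables $X_j$ and $Z_{j,i}$. The control parents of $X_j$ are the variables of clause $j$, and the only control parent of $Z_{j,i}$ is $C_i$. No other vertex has a control parent.

Using a separate hidden variable for each pair, link consecutive members of the sequence $Y,B_{j,1},\dots,B_{j,l_j-1},X_j$, and link $X_j$ to each $Z_{j,i}$. The hidden edges into $X_j$ are absent when clause $j$ is satisfied. Every hidden edge that is present is soft, except for those into $Y$.

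A set that omits $Y$ is its own head, so it is clean whenever its head lies in $A_c$. A set that contains $Y$ has head $\{Y\}$. Thus only $H=\{Y\}$ matters. Clean cells have no control parents, and the cell $\{Y\}$ has cost $0$. Hence $\mathcal A_k(\{Y\})$ consists of the constants.

Let $(F,a)$ be a biasing cell with head $\{Y\}$. Its cost is $|F|-1$, since every member other than $Y$ needs its soft edges. The links form a tree rooted at $Y$, so $F$ contains some $X_j$. For every $X_j\in F$, the assignment $a$ violates clause $j$, and $F$ contains all of $B_{j,1},\dots,B_{j,l_j-1}$. It follows that $a$ fixes at most $|F|-1$ variables.

Conversely, take a partial assignment to $k'$ variables that violates clause $j$. Let $F$ consist of $Y$, $X_j$, all $B_{j,\cdot}$, and the variables $Z_{j,i}$ for the $k'-l_j$ assigned variables outside the clause. This gives a biasing cell of cost $k'$ with the same indicator.

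Therefore $1\in\mathcal B_k(\{Y\})$ if and only if $\operatorname{NS}(\Phi)\le k$. ∎

In the next theorem, the labels of each variable $V$ are given as a table indexed by $D_{\mathcal C^V}$.

**Theorem 3.** *Given an instance and an integer $k$, deciding whether $\kappa\le k$ is PSPACE-complete. Hardness holds for orderly instances with binary controls and a single outcome.*

*Proof. Membership:* By Lemma 4, it suffices to test the solvability of (4) for each $c$ and $H$ in turn. Each test compares the ranks of two $0/1$ matrices of exponential size, whose entries are computable in polynomial space. Rank is in uniform NC (Mulmuley, 1987), so it is computable in space polylogarithmic in the size of the matrix. The total space is polynomial.

*Hardness:* Consider a DAG with a single sink and in-degree at most two. Its *pebbling formula* has one variable per vertex. It states that each vertex is true if all its predecessors are, and that the sink is false. This is a 3-CNF formula. Its Nullstellensatz degree over any field equals the reversible pebbling number of the DAG (de Rezende et al., 2021). Computing that number for such DAGs is PSPACE-hard, even up to any additive constant (Chan et al., 2015). Theorem 2 completes the reduction. ∎

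## 8 CONCLUSION

We determined how accurately approximate labels of control variables identify a causal effect in orderly graphs. The optimal error has order $\varepsilon^\kappa$, and attaining it can require combining contexts that are all biased. The exponent extends Nullstellensatz degree, so a lower bound on that degree becomes a guarantee of accuracy for a causal query. Two cases remain open: graphs that are not orderly, for which our upper and lower bounds may differ, and soft labels on edges between observed variables.
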